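\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Global Stability of the Embedding-based Observer on Groups via a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Shen estimate the state of a class of linear observed systems on groups by running a Kalman observer on a linear embedding and projecting the result onto the group. Their main theorem gives global exponential stability in the bias-free case. It requires an input-driven flow that is bounded with bounded inverse, a rank condition, and a globally solved projection. Its proof also uses uniformly bounded and uniformly positive definite Kalman weights. We give a short, self-contained proof for the same observer under these conditions. After one explicit change of coordinates, the Riccati equation obeys a maximum principle: its solution keeps its spectrum in any interval containing the spectra of the normalized initial value and weights. This follows from a one-line identity, which replaces both the uniform observability analysis and the general boundedness theorem for Riccati equations. The constants are explicit. The argument extends to singular, uniformly controllable process weights and to the reduced observer for two-frame systems.
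\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{inear} observed systems on groups \cite{LoS,TFG} describe a matrix-valued state that follows group-affine dynamics and is seen through its action on known vectors. Attitude estimation and inertial navigation are the standard instances. The invariant extended Kalman filter is locally stable for such systems \cite{InEKF}, and global results become possible when the estimate is allowed to leave the group \cite{Chang}. Liu and Shen \cite{LS} embed a large class of these systems into linear time-varying (LTV) systems, apply a Kalman observer there, and recover the group element by least squares. Their main result \cite[Th.~2]{LS} is the global exponential stability (GES) of this scheme.

The difficulty in that result is to bound the Riccati matrix for all time. The usual approach, taken in \cite{LS} and in related designs \cite{HS,WT,Berkane,BBH}, first establishes uniform observability by estimating a Gramian on a sliding window. It then invokes a general theorem that bounds the Riccati matrix by observability and controllability Gramians. That theorem goes back to Bucy \cite{Bucy} and is delicate: the original bounds were incorrect, and corrected ones are proved in \cite{PRV,BDM}. A second approach quotes the equivalence between uniform detectability and the existence of a bounded Riccati solution; see, e.g., \cite{Tranninger}. In both approaches, the central estimate is imported from the general theory.

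This paper shows that the general theory is not needed here. The contributions are as follows.
\begin{itemize}
\item The embedded system is put into coordinates in which $F+F^\top=H^\top H-\theta I$. Under this identity, a single sign test bounds the Riccati matrix from above and below.
\item This yields a complete proof of \cite[Th.~2]{LS}, with explicit constants, under the flow and rank assumptions of \cite{LS}. As there, the projection is solved globally and the weights are uniformly bounded and positive definite. They may be time-varying and need not have any block structure.
\item Two extensions are proved: to singular process weights that are uniformly controllable, and to the reduced two-frame observer of \cite[Prop.~1]{LS}.
\end{itemize}
The results of \cite{LS} on bias estimation are not treated.

Several ingredients are borrowed. The embedding, the observer and the final projection inequality are due to \cite{LS}. Factoring out the input-driven flow is a device of \cite{WT,LS}. The discounted Gramian defining our coordinates is familiar from Bass's stabilization method \cite{Armstrong} and from high-gain observers \cite{GHO}. Testing a matrix differential equation on an extreme eigenvector is a classical idea \cite{Hamilton,DE}, and so is the Lyapunov function $e^\top P^{-1}e$; see \cite{HS}. Our contribution is to combine the discounted Gramian with the eigenvector test, so that the Riccati bounds can be read off directly.

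Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:example} shows the idea on a scalar example. Section~\ref{sec:embedding} derives the embedding. Section~\ref{sec:global} states the stability results, and Section~\ref{sec:tfg} treats two-frame systems. The proof of the main theorem consists of Appendices~A--D.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\otimes$ for the Kronecker product. Symmetric matrices are ordered by $\preceq$ and $\prec$. Time ranges over $[t_0,\infty)$, and all time-dependent data are continuous.

\subsection{Kalman Observer}

Given $\dot z=Fz$, $y=Hz$ and symmetric weights $Q$ and $R\succ0$, the Kalman observer is
\begin{align}
\dot{\hat z}&=F\hat z+PH^\top R^{-1}(y-H\hat z),\label{eq:obs}\\
\dot P&=FP+PF^\top+Q-PH^\top R^{-1}HP,\label{eq:ric}
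\end{align}
with $P(t_0)\succ0$. Here $Q$ stands for the whole additive term, which is written $\mathcal GQ\mathcal G^\top$ in \cite{LS}. The error $e=\hat z-z$ satisfies
\begin{equation}\label{eq:err}
\dot e=(F-PH^\top R^{-1}H)e.
\end{equation}
While $P\succ0$, we have
\[
\tfrac{d}{dt}P^{-1}=-P^{-1}F-F^\top P^{-1}-P^{-1}QP^{-1}+H^\top R^{-1}H.
\]
Hence $V=e^\top P^{-1}e$ obeys
\begin{equation}\label{eq:V}
\dot V=-e^\top P^{-1}QP^{-1}e-(He)^\top R^{-1}He.
\end{equation}

\section{An Introductory Example}\label{sec:example}

Take the scalar system $\dot z=fz$, $y=hz$ with constants $f$ and $h\neq0$. Choose $\theta>2|f|$ and rescale $z$ so that $h^2=2f+\theta$. Then \eqref{eq:ric} becomes
\[
\dot p=(q-\theta p)+ph^2(1-p/r).
\]
Both terms are negative when $p$ exceeds $q/\theta$ and $r$. Both are positive when $p>0$ is below these two numbers. So $p$ is trapped, however $q$ and $r$ vary between positive bounds. We will see that the embedded system admits a similar rescaling, after which the extreme eigenvalues of $P$ behave in the same way.

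\section{LTV Embedding of the System}\label{sec:embedding}

\subsection{The Class of Systems}

Let $G\subset\mathrm{GL}(n,\mathbb R)$ be a matrix Lie group with Lie algebra $\mathfrak g$. Let $\tilde A$ be a constant element of the Lie algebra of a matrix group in which $G$ is normal. The input is a curve $U(t)\in\mathfrak g$, denoted by $f_u(id)$ in \cite{LS}, and $d^{(1)},\dots,d^{(M)}\in\mathbb R^n$ are constant. The systems of \cite{LS} have state $\chi\in G$ and take one of two forms:
\begin{align*}
\text{Type-1:}\quad&\dot\chi=\tilde A\chi-\chi\tilde A+\chi U,& y^{(i)}&=\chi^{-1}d^{(i)},\\
\text{Type-2:}\quad&\dot\chi=\tilde A\chi-\chi\tilde A+U\chi,& y^{(i)}&=\chi d^{(i)}.
\end{align*}
To handle them together, set
\[
(X(\chi),S)=\begin{cases}(\chi^{-1},\ U-\tilde A)&\text{for Type-1},\\(\chi,\ -U-\tilde A)&\text{for Type-2}.\end{cases}
\]
Errors on $G$ are measured by the metric of \cite{LS},
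\[
\dist(\hat\chi,\chi)=\|X(\hat\chi)-X(\chi)\|.
\]

\subsection{The Embedding}

Write $\tilde A^n=\sum_{l=0}^{n-1}\tilde a_l\tilde A^l$ by the Cayley--Hamilton theorem. Let $C_0$ be the companion matrix acting on $w=(w_0,\dots,w_{n-1})^\top$ by
\[
C_0w=\Big(w_1,\dots,w_{n-1},\textstyle\sum_l\tilde a_lw_l\Big)^\top.
\]
Put $C=I_M\otimes C_0$ and $B=I_M\otimes[1\ 0\ \cdots\ 0]$. Let $D\in\mathbb R^{n\times Mn}$ have the columns $\tilde A^jd^{(i)}$, $1\le i\le M$, $0\le j<n$, in lexicographic order of $(i,j)$. Define $\pi(\chi)$ by stacking the columns of $X(\chi)D$, and $y$ by stacking the outputs.

\begin{theorem}[{\cite[Th.~1]{LS}}]\label{th:emb}
For both types, $z=\pi(\chi)$ satisfies $\dot z=Fz$, $y=Hz$, where
\begin{equation}\label{eq:FH}
F=-C\otimes I_k-I_{Mn}\otimes S,\qquad H=B\otimes I_k,
\end{equation}
and $k=n$ is the size of $S$.
\end{theorem}
\begin{IEEEproof}
See Appendix~A.
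\end{IEEEproof}

The separate letter $k$ is kept because Section~\ref{sec:tfg} uses \eqref{eq:FH} with a smaller block size.

\section{Global Stability of the Observer}\label{sec:global}

\subsection{Observer Structure and Assumptions}

The observer of \cite{LS} runs \eqref{eq:obs}--\eqref{eq:ric} for the pair \eqref{eq:FH}, reshapes $\hat z$ into $\hat Z\in\mathbb R^{n\times Mn}$, and returns
\begin{equation}\label{eq:proj}
\hat\chi\in\mathop{\arg\min}_{\chi'\in G}\|\hat Z-X(\chi')D\|_\Sigma .
\end{equation}
Here $\|Y\|_\Sigma=\|Y\Sigma^{-1/2}\|$ for a constant $\Sigma\succ0$. As in \cite{LS}, it is understood that a global minimizer is found. It need not be unique or continuous in time.

\begin{assumption}\label{as:flow}
A matrix solution of $\dot\psi=-S\psi$ satisfies $\alpha_1I\preceq\psi^\top\psi\preceq\alpha_2I$ for all $t$, with constants $\alpha_1,\alpha_2>0$.
\end{assumption}

\begin{assumption}\label{as:rank}
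$\rank D=n$.
\end{assumption}

\begin{assumption}\label{as:tuning}
For some $\kappa>0$ and all $t$, we have $\kappa^{-1}I\preceq Q\preceq\kappa I$ and $\kappa^{-1}I\preceq R\preceq\kappa I$.
\end{assumption}

The first two are Assumptions~2 and~3 of \cite{LS}. The third spells out the tuning used in the proof there, where the decay rate is obtained from the least eigenvalue of the process weight \cite[App.~C]{LS}. Proposition~\ref{prop:singular} relaxes it, and Remark~\ref{rem:needed} shows that it cannot simply be dropped.

\subsection{Normalization and the Maximum Principle}

Fix $\theta>2\|C\|_2$ and define
\begin{gather*}
\Pi=\int_0^\infty\ee^{-\theta s}\,\ee^{C^\top s}B^\top B\,\ee^{Cs}\,ds,\\
T=\Pi^{1/2}\otimes\psi^{-1},\qquad N=I_M\otimes\psi^{-1}.
\end{gather*}
These matrices serve only the analysis. The observer does not compute them.

\begin{lemma}\label{lm:normal}
Let $(F,H)$ have the form \eqref{eq:FH} for any $k$, and let $\psi$ be an invertible solution of $\dot\psi=-S\psi$. Then $\Pi\succ0$. The substitution $\bar e=Te$, $\bar P=TPT^\top$ turns \eqref{eq:ric}--\eqref{eq:err} into equations of the same form, with weights $\bar Q=TQT^\top$, $\bar R=NRN^\top$ and constant matrices $\bar F,\bar H$ satisfying
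\begin{equation}\label{eq:normal}
\bar F+\bar F^\top=\bar H^\top\bar H-\theta I.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\begin{lemma}[Maximum principle]\label{lm:max}
Suppose $F+F^\top=H^\top H-\theta I$ with $\theta>0$. Let $0<a<b$, and suppose that the spectra of $P(t_0)$, $Q(t)/\theta$ and $R(t)$ lie in $(a,b)$ for all $t$. Then the solution of \eqref{eq:ric} exists for all $t\ge t_0$, and its spectrum stays in $(a,b)$. Every solution of \eqref{eq:err} satisfies
\begin{equation}\label{eq:decay}
\|e(t)\|^2\le\frac ba\,\ee^{-\frac{\theta a}{b}(t-s)}\|e(s)\|^2,\qquad t\ge s\ge t_0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

\subsection{Global Properties of the Observer}

\begin{theorem}[{\cite[Th.~2]{LS}}]\label{th:main}
Under Assumptions~\ref{as:flow}--\ref{as:tuning}, the observer \eqref{eq:obs}, \eqref{eq:ric}, \eqref{eq:proj} is GES for Type-1 and Type-2 systems. Precisely, $\hat z$ and $P$ exist for all $t\ge t_0$, and there are $c,\gamma>0$ such that
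\begin{equation}\label{eq:main}
\dist(\hat\chi(t),\chi(t))\le c\,\ee^{-\gamma(t-s)}\|\hat z(s)-\pi(\chi(s))\|
\end{equation}
for all $\chi(t_0)$ and $\hat z(t_0)$, all $t\ge s\ge t_0$, and every global minimizer $\hat\chi(t)$ of \eqref{eq:proj}. In particular, if $\hat z(t_0)=\pi(\hat\chi_0)$ with $\hat\chi_0\in G$, then
\begin{equation}\label{eq:ges}
\dist(\hat\chi(t),\chi(t))\le c\|D\|_2\,\ee^{-\gamma(t-t_0)}\dist(\hat\chi_0,\chi(t_0)).
\end{equation}
The constants depend only on $\tilde A$, $D$, $\Sigma$, $\alpha_1$, $\alpha_2$, $\kappa$ and $P(t_0)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

Neither the input nor the true trajectory has to be bounded.

\subsection{Singular Process Weights}

The Riccati theorem recalled in \cite[Sec.~II-D]{LS} also allows a singular $Q$, provided the system is uniformly controllable. The present method covers this case too, although Theorem~\ref{th:main} does not rely on it. Let $\Phi$ be the transition matrix of $F$.

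\begin{proposition}\label{prop:singular}
Theorem~\ref{th:main} remains true if the bound $Q\succeq\kappa^{-1}I$ is replaced by $Q\succeq0$ and
\begin{equation}\label{eq:ctrl}
\int_{t-\delta}^{t}\Phi(t,\tau)Q(\tau)\Phi(t,\tau)^\top d\tau\succeq\beta I,\qquad t\ge t_0+\delta,
\end{equation}
for some $\delta,\beta>0$. The constants then also depend on $\delta$ and $\beta$.
\end{proposition}
\begin{IEEEproof}
See Appendix~E.
\end{IEEEproof}

\begin{remark}\label{rem:needed}
Some lower bound on the process weight is needed, even when it is built from the input Jacobian $\mathcal G$ as in \cite[Sec.~II-C]{LS}. Take the Type-2 system on $G=\mathbb R_{>0}$ with $n=M=d^{(1)}=1$, $\tilde A=0$ and $U\equiv0$. Assumptions~\ref{as:flow} and~\ref{as:rank} hold, and $\mathcal G=\hat z$. Let $t_0=0$, $Q=\hat z^2$, $R=P(0)=1$, $\chi=\varepsilon$ and $\hat z(0)=2\varepsilon$. Then $\hat\chi=\hat z\in(\varepsilon,2\varepsilon]$ and $\dot P\le4\varepsilon^2-P^2$, so $P\le2\varepsilon+1/(1+t)$ by comparison. From $\dot e=-Pe$ we get $e(t)\ge e(0)\ee^{-2\varepsilon t}/(1+t)$. Since $\varepsilon>0$ is arbitrary, no single rate $\gamma$ serves all initial states.
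\end{remark}

\subsection{Comparison with the Original Proof}

The proof in \cite{LS} factors the transition matrix and bounds a sliding-window Gramian. It then imports the Riccati bounds of \cite{PRV} before applying \eqref{eq:V} and the projection inequality. We keep these last two steps. The sliding-window estimate and the imported theorem are replaced by the algebraic identity \eqref{eq:normal} and the sign test \eqref{eq:key}. Observability enters only through $\Pi\succ0$, which is immediate from the companion form. Beyond Cayley--Hamilton and the spectral theorem, only the basic existence theory of differential equations is used.

\section{Application to Two-Frame Systems}\label{sec:tfg}

Let $G$ consist of the $n\times n$ matrices $\left[\begin{smallmatrix}\Theta&W\\0&I\end{smallmatrix}\right]$ with $\Theta\in\mathrm{SO}(k)$ and $W\in\mathbb R^{k\times(n-k)}$. The Type-1 two-frame systems of \cite[Sec.~VI]{LS} have
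\[
S=\begin{bmatrix}\omega^\times&\rho\\0&-L\end{bmatrix},
\]
where $\omega^\times(t)$ is skew-symmetric and $L$ is constant. This $S$ can violate Assumption~\ref{as:flow}, for example when $L\ne0$ is nilpotent. However, the last $n-k$ rows of $\chi^{-1}D$ are those of $D$ and need no estimation. The reduced observer of \cite{LS} copies them into $\hat Z$ and applies a Kalman observer to the first $k$ rows only.

\begin{proposition}\label{prop:tfg}
Under Assumptions~\ref{as:rank} and~\ref{as:tuning}, the reduced observer satisfies \eqref{eq:main} and \eqref{eq:ges} for every continuous input.
\end{proposition}
\begin{IEEEproof}
By Theorem~\ref{th:emb}, the first $k$ rows obey \eqref{eq:FH} with $\omega^\times$ in place of $S$, plus a known term coming from $\rho$ and the last rows of $D$. The observer includes this term, so it cancels in \eqref{eq:err}. The solution of $\dot\psi=-\omega^\times\psi$, $\psi(t_0)=I$, is orthogonal, and the reduced error has norm $\|\hat Z-\chi^{-1}D\|$. Appendix~D therefore applies with block size $k$ and $\alpha_1=\alpha_2=1$.
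\end{IEEEproof}

\section{Conclusion}

In suitable coordinates, the Riccati equation of the bias-free embedding-based observer obeys a maximum principle. Under the flow, rank and tuning assumptions above, and with a globally solved projection, this gives GES with explicit constants. The normalization relies on the constant companion pair $(C,B)$. It does not directly cover unknown biases or bearing measurements, for which excitation conditions enter.

\section*{Appendix}

\subsection{Proof of Theorem~\ref{th:emb}}

For both types, $X=X(\chi)$ satisfies $\dot X=-SX-X\tilde A$. For Type-2 this is the system equation, and for Type-1 it follows from $\dot X=-X\dot\chi X$. Thus $z_j^{(i)}=X\tilde A^jd^{(i)}$ satisfies
\[
\dot z_j^{(i)}=-Sz_j^{(i)}-z_{j+1}^{(i)},\qquad z_n^{(i)}=\sum_{l=0}^{n-1}\tilde a_lz_l^{(i)},
\]
and $y^{(i)}=z_0^{(i)}$. Stacking these equations gives \eqref{eq:FH}.\hfill\IEEEQED

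\subsection{Proof of Lemma~\ref{lm:normal}}

The integral defining $\Pi$ converges because $\theta>2\|C\|_2$. If $w^\top\Pi w=0$, then $B\ee^{Cs}w=0$ for all $s\ge0$. The $j$-th derivative at $s=0$ is $BC^jw$, which for $j<n$ lists the entries $w_j^{(1)},\dots,w_j^{(M)}$. So $w=0$, and $\Pi\succ0$. Integrating the $s$-derivative of the integrand of $\Pi$ gives
\begin{equation}\label{eq:lyap}
C^\top\Pi+\Pi C=\theta\Pi-B^\top B.
\end{equation}
Since $\frac d{dt}\psi^{-1}=\psi^{-1}S$, the input cancels in $\dot T+TF$, and
\begin{align*}
\bar F&:=(\dot T+TF)T^{-1}=-(\Pi^{1/2}C\Pi^{-1/2})\otimes I_k,\\
\bar H&:=NHT^{-1}=(B\Pi^{-1/2})\otimes I_k.
\end{align*}
Multiplying \eqref{eq:lyap} by $\Pi^{-1/2}$ on both sides yields \eqref{eq:normal}. Finally, $H^\top R^{-1}H=T^\top\bar H^\top\bar R^{-1}\bar HT$. The product rule then gives \eqref{eq:ric} and \eqref{eq:err} with a bar on every symbol.\hfill\IEEEQED

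\subsection{Proof of Lemma~\ref{lm:max}}

The local solution $P$ is symmetric by uniqueness. Suppose that at some instant $Pv=pv$ with $\|v\|=1$. Then $v^\top(FP+PF^\top)v=p(\|Hv\|^2-\theta)$, so \eqref{eq:ric} gives
\begin{equation}\label{eq:key}
v^\top\dot Pv=v^\top(Q-\theta pI)v+p\,(Hv)^\top(I-pR^{-1})Hv.
\end{equation}
By the hypotheses on $Q$ and $R$, the right-hand side is negative if $p=b$ and positive if $p=a$.

Assume that an eigenvalue of $P$ first reaches $p\in\{a,b\}$ at time $t_1>t_0$, with unit eigenvector $v$. The function $t\mapsto v^\top P(t)v$ lies in $(a,b)$ before $t_1$ and equals $p$ at $t_1$. Its derivative at $t_1$ is therefore nonnegative if $p=b$ and nonpositive if $p=a$. Both cases contradict \eqref{eq:key}. Hence $aI\prec P\prec bI$ as long as $P$ exists, and being bounded, $P$ exists for all $t\ge t_0$.

Now \eqref{eq:V} gives $\dot V\le-\theta a\,e^\top P^{-2}e\le-(\theta a/b)V$. Together with $\|e\|^2/b\le V\le\|e\|^2/a$, this proves \eqref{eq:decay}.\hfill\IEEEQED

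\subsection{Proof of Theorem~\ref{th:main}}

By Assumption~\ref{as:flow}, the squared singular values of $T$ lie in $[\lambda_{\min}(\Pi)/\alpha_2,\ \lambda_{\max}(\Pi)/\alpha_1]$, and those of $N$ lie in $[1/\alpha_2,1/\alpha_1]$. By Assumption~\ref{as:tuning}, the spectra of $\bar P(t_0)$, $\bar Q/\theta$ and $\bar R$ therefore lie in a fixed interval $(a,b)$ with $a>0$. Lemmas~\ref{lm:normal} and~\ref{lm:max} give global existence and
\begin{equation}\label{eq:lin}
\|e(t)\|\le c_1\ee^{-\gamma(t-s)}\|e(s)\|,
\end{equation}
where
\[
\gamma=\frac{\theta a}{2b},\qquad c_1^2=\frac{b\,\alpha_2\,\lambda_{\max}(\Pi)}{a\,\alpha_1\,\lambda_{\min}(\Pi)}.
\]

Put $Z=X(\chi)D$. The true state $\chi$ is a competitor in \eqref{eq:proj}, so
\[
\|X(\hat\chi)D-Z\|_\Sigma\le\|X(\hat\chi)D-\hat Z\|_\Sigma+\|\hat Z-Z\|_\Sigma\le2\|\hat Z-Z\|_\Sigma.
\]
By Assumption~\ref{as:rank}, the least singular value $\sigma$ of the $n\times Mn$ matrix $D\Sigma^{-1/2}$ is positive. The left-hand side is at least $\sigma\dist(\hat\chi,\chi)$, and the right-hand side is at most $2\|\Sigma^{-1/2}\|_2\|e\|$. With \eqref{eq:lin}, this proves \eqref{eq:main} for $c=2c_1\|\Sigma^{-1/2}\|_2/\sigma$. If $\hat z(t_0)=\pi(\hat\chi_0)$, then $\|e(t_0)\|\le\|D\|_2\dist(\hat\chi_0,\chi(t_0))$, which gives \eqref{eq:ges}.\hfill\IEEEQED

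\subsection{Proof of Proposition~\ref{prop:singular}}

Only \eqref{eq:lin} needs a new argument. Pass to the coordinates of Lemma~\ref{lm:normal}. The transition matrix becomes $T(t)\Phi(t,\tau)T(\tau)^{-1}=\ee^{\bar F(t-\tau)}$, so \eqref{eq:ctrl} persists with a new $\beta>0$. We now drop the bars. Choose $0<a<b$ with $aI\prec R\prec bI$, $Q\prec\theta bI$ and $P(t_0)\prec bI$.

Let $J$ be the maximal interval on which $P$ exists and is positive definite. The case $p=b$ of Appendix~C shows that $P\prec bI$ on $J$. Thus $PH^\top R^{-1}HP\preceq\mu P$ with $\mu=b\|H\|_2^2/a$, and
\[
\dot P\succeq FP+PF^\top-\mu P+Q.
\]
Let $E(s)=\ee^{(F-\mu I/2)s}$. Integrating the $\tau$-derivative of $E(t-\tau)P(\tau)E(t-\tau)^\top$ gives
\begin{align*}
P(t)\succeq{}&E(t-t_0)P(t_0)E(t-t_0)^\top\\
&+\int_{t_0}^tE(t-\tau)Q(\tau)E(t-\tau)^\top d\tau.
\end{align*}
The first term is uniformly positive definite on bounded intervals, so $J=[t_0,\infty)$. The second is at least $\ee^{-\mu\delta}\beta I$ once $t\ge t_0+\delta$. Hence $P\succeq a'I$ for some constant $a'>0$.

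The gain $K=PH^\top R^{-1}$ satisfies $\|K\|_2\le g:=b\|H\|_2/a$. By \eqref{eq:normal} and Young's inequality, with $\nu=1+2g^2/\theta$,
\begin{align*}
\tfrac d{dt}\|e\|^2&=\|He\|^2-\theta\|e\|^2-2e^\top KHe\\
&\le-\tfrac\theta2\|e\|^2+\nu\|He\|^2.
\end{align*}
Also, \eqref{eq:V} gives $\dot V\le-\|He\|^2/b$. So $V_1=\|e\|^2+\nu bV$ satisfies $\dot V_1\le-\frac\theta2\|e\|^2$ and $\|e\|^2\le V_1\le(1+\nu b/a')\|e\|^2$. It follows that $V_1$ decays exponentially. Returning to the original coordinates gives \eqref{eq:lin} with new constants.\hfill\IEEEQED

\end{document}
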